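# A least-squares proof that Cluster BP computes Kikuchi approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns *Cluster BP*, Sato's extension of loopy belief propagation to cluster graphs. Sato showed that its fixed points give stationary points of the generalized Kikuchi approximation. We deduce this theorem and its converse from one identity, with no Lagrangian. The error made by trial messages in reproducing given beliefs represents the derivative of the free energy. The smallest such error is itself a feasible direction, so at a stationary point it is orthogonal to itself and vanishes. For Kikuchi clusters we also prove that a convergent run cannot have zeros in its limit.

## 1 Introduction

This paper concerns the link between *BP* (*belief propagation*), which estimates marginal distributions by passing messages, and the approximate free energies of statistical physics.

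Pearl's BP [4] is exact on trees. Yedidia, Freeman and Weiss explained its behavior on graphs with loops by identifying its fixed points with stationary points of the Bethe approximation. They also designed a more elaborate algorithm, GBP, for the Kikuchi approximation [12, 13]. Aji and McEliece obtained a similar correspondence on junction graphs [1]. Sato [6] then found a condition under which the plain BP update already handles the Kikuchi approximation. His main theorem ([6], Section 4.1 and Proposition 4.1) says that on a *cluster graph* the fixed points of this update give stationary points of the generalized Kikuchi approximation.

The usual proof of such a theorem forms a Lagrangian, solves its stationarity equations for the beliefs, and converts the multipliers into messages. On a cluster graph the variables must first be duplicated, because a cluster may label several vertices and edges.

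We replace these steps by a least-squares fit. Given consistent beliefs, we split each edge belief into two trial messages and record the error with which those messages reproduce the vertex beliefs. One computation shows that this error represents the derivative of the free energy. If the error is zero, the beliefs are stationary. If the beliefs are stationary, the smallest error is zero.

Sections 2 and 3 give the definitions and two facts about cluster graphs. Section 4.1 proves the theorem, and Section 4.2 treats Kikuchi clusters and trees. Section 5 compares the proof with earlier ones and identifies what is borrowed. No result from the literature is assumed.

## 2 Preliminaries

### 2.1 Clusters and marginals

Let $x_1,\dots,x_n$ be variables with finite ranges. A *cluster* is a non-empty set $\alpha\subseteq\{1,\dots,n\}$, and $x_\alpha$ is the corresponding tuple of variables. The sign $\propto$ means equality up to a positive constant factor. We are given a distribution

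$$p(x)\propto\prod_{\gamma\in\mathbf P}\psi_\gamma(x_\gamma),$$

where $\mathbf P$ is a set of clusters and every $\psi_\gamma$ is positive.

For a real function $f$ of $x_\alpha$ and $\beta\subseteq\alpha$, write $f^{\downarrow\beta}=\sum_{x_{\alpha\setminus\beta}}f$ for its marginal. Write $\langle f,u\rangle=\sum_{x_\alpha}fu$, where the sum always runs over the variables of the first argument. Then

$$\langle f,u\rangle=\langle f^{\downarrow\beta},u\rangle\quad\text{if $u$ depends only on $x_\beta$.}\tag{1}$$

### 2.2 The Kikuchi approximation

Following [6], let $\mathbf U$ be a set of clusters in which each $\gamma\in\mathbf P$ has a smallest superset. The *overcounting numbers* $a_\alpha$ are determined, from the maximal clusters downward, by

$$\sum_{\alpha\in\mathbf U:\ \alpha\supseteq\beta}a_\alpha=1\qquad(\beta\in\mathbf U).\tag{2}$$

A family $\{f_\alpha(x_\alpha)\}_{\alpha\in\mathbf U}$ of real functions is *consistent* if $f_\alpha^{\downarrow\beta}=f_\beta$ whenever $\beta\subseteq\alpha$ are in $\mathbf U$. Let $L$ be the set of consistent families of positive probability distributions. The *generalized Kikuchi approximation* is the function on $L$ given by

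$$\tilde F_K(b)=\sum_{\alpha\in\mathbf U}a_\alpha\Big\langle b_\alpha,\ln\frac{b_\alpha}{\phi_\alpha}\Big\rangle,\qquad \phi_\alpha=\prod_{\gamma\in\mathbf P:\ \gamma\subseteq\alpha}\psi_\gamma .$$

It is the ordinary Kikuchi approximation when $\mathbf U$ is a set of *Kikuchi clusters*, that is, when $\mathbf U$ consists of all non-empty intersections of its maximal members.

A *direction* is a consistent family $h$ with $\langle h_\alpha,1\rangle=0$ for all $\alpha$. For $b\in L$, these are exactly the families such that $b+th\in L$ for all small $|t|$. Since $(s\ln s)'=\ln s+1$, the derivative along a direction is

$$D_h\tilde F_K(b)=\sum_{\alpha\in\mathbf U}a_\alpha\Big\langle h_\alpha,\ln\frac{b_\alpha}{\phi_\alpha}\Big\rangle.\tag{3}$$

We call $b\in L$ a *stationary point* if (3) vanishes for every direction.

## 3 Cluster graphs

Let $\mathcal G=(V,E)$ be a finite simple undirected graph in which each vertex $i$ has a label $\underline i\in\mathbf U$ and each edge $e$ has a label $\underline e\in\mathbf U$. It is a *cluster graph for* $\mathbf U$ if the following hold.

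- Every edge $e=(ij)$ satisfies $\underline e\subseteq\underline i\cap\underline j$.
- (*Tree condition.*) For each $\alpha\in\mathbf U$, the vertices and edges whose labels include $\alpha$ form a non-empty tree $\mathcal G_\alpha$.

Sato also requires each maximal cluster to occur exactly once, which we do not need. A cluster may be used as a label many times or never. For a family $f$ indexed by $\mathbf U$, we abbreviate $f_{\underline i}$ and $f_{\underline e}$ to $f_i$ and $f_e$.

A tree has one more vertex than it has edges, and it is connected. Each property is used once in the proof of the theorem.

**Proposition 3.1** (Sato)
*The number $a_\alpha$ equals the number of vertices labeled $\alpha$ minus the number of edges labeled $\alpha$.*

(Proof) Summing this difference over all $\alpha\supseteq\beta$ counts the vertices minus the edges of $\mathcal G_\beta$, which gives $1$. So the differences satisfy the defining equations (2). Q.E.D.

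**Proposition 3.2**
*Let real functions $g_i(x_{\underline i})$, $i\in V$, satisfy $g_i^{\downarrow\underline e}=g_j^{\downarrow\underline e}$ on every edge $e=(ij)$. Then exactly one consistent family $f$ has $f_i=g_i$ for all $i$.*

(Proof) We are forced to put $f_\alpha=g_i^{\downarrow\alpha}$ for a vertex $i$ of $\mathcal G_\alpha$. The two ends of an edge of $\mathcal G_\alpha$ give the same result, so by connectedness all its vertices do. In particular $f_i=g_i$. If $\beta\subseteq\alpha$, the same vertex serves for both clusters, so $f_\alpha^{\downarrow\beta}=f_\beta$. Q.E.D.

## 4 Cluster BP

### 4.1 Fixed points and stationary points

We first recall the algorithm of [6]. Choose an end $\theta(e)$ of each edge $e$ and define the *adjusted potentials*

$$\phi'_i=\phi_i\Big/\prod_{e:\ \theta(e)=i}\phi_e .$$

Each edge $e=(ij)$ carries two *messages* $m_{i\triangleright j}$ and $m_{j\triangleright i}$, which are positive functions of $x_{\underline e}$. With $N(i)$ the set of neighbors of $i$, the equations of Cluster BP are

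$$m_{i\triangleright j}\ \propto\ \Big(\phi'_i\prod_{k\in N(i)\setminus j}m_{k\triangleright i}\Big)^{\downarrow\underline e},\tag{4}$$

$$b_i\ =\ \kappa_i\,\phi'_i\prod_{k\in N(i)}m_{k\triangleright i},\tag{5}$$

where $\kappa_i$ normalizes $b_i$. The algorithm starts from constant messages and uses (4) as an update rule. A *fixed point* is a solution of (4), and its *beliefs* are the distributions (5).

**Theorem 4.1**
*Let $\mathcal G$ be any cluster graph for $\mathbf U$, with any choice of $\theta$. The beliefs of a fixed point of Cluster BP extend uniquely to a point of $L$, and this point is stationary for $\tilde F_K$. Conversely, every stationary point arises in this way.*

(Proof) Multiply (4) by $m_{j\triangleright i}$. In the presence of (5), this turns (4) into the equivalent condition

$$m_{i\triangleright j}\,m_{j\triangleright i}\ \propto\ b_i^{\downarrow\underline e}\qquad\text{for each end $i$ of each edge $e=(ij)$.}\tag{6}$$

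The left side is symmetric in $i$ and $j$, and the beliefs are normalized. Hence the beliefs of a fixed point agree on every edge, and by Proposition 3.2 they extend uniquely to a point of $L$.

Now fix any $b\in L$. A *trial* is a choice of constants $\kappa_i>0$ and of messages satisfying (6), for instance $\kappa_i=1$ and $m_{i\triangleright j}=m_{j\triangleright i}=\sqrt{b_e}$. Its *residual* $r=\{r_i\}_{i\in V}$ is the logarithmic error in (5):

$$r_i=\ln b_i-\ln\Big(\kappa_i\,\phi'_i\prod_{k\in N(i)}m_{k\triangleright i}\Big).$$

Thus $b$ comes from a fixed point if and only if some trial has residual zero.

For every trial and every direction $h$,

$$\begin{aligned}
\sum_{i\in V}\langle h_i,r_i\rangle
&=\sum_{i\in V}\Big\langle h_i,\ln\frac{b_i}{\phi_i}\Big\rangle-\sum_{e=(ij)\in E}\Big\langle h_e,\ln\frac{m_{i\triangleright j}\,m_{j\triangleright i}}{\phi_e}\Big\rangle\\
&=\sum_{i\in V}\Big\langle h_i,\ln\frac{b_i}{\phi_i}\Big\rangle-\sum_{e\in E}\Big\langle h_e,\ln\frac{b_e}{\phi_e}\Big\rangle\\
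&=D_h\tilde F_K(b).
\end{aligned}\tag{7}$$

The first equality uses (1) to collect each message and each $\phi_e$ on its own edge. The second is (6), and the third is Proposition 3.1 with (3). Constants drop out because each $h_\alpha$ sums to zero. So if some residual is zero, $b$ is stationary.

For the converse, note that (6) and $r$ are affine in $(\ln m,\ln\kappa)$. The residuals therefore form a non-empty affine subspace of a Euclidean space, and some trial minimizes $\sum_i\langle r_i,r_i\rangle$. For any real $t$, we may modify this trial in two ways.

- Multiply $\kappa_i$ by $\exp(-t)$. This adds $t$ to $r_i$, so minimality gives $\langle r_i,1\rangle=0$.
- For an edge $e=(ij)$ and any function $u(x_{\underline e})$, multiply $m_{i\triangleright j}$ by $\exp(tu)$ and $m_{j\triangleright i}$ by $\exp(-tu)$. This preserves (6), adds $tu$ to $r_i$ and subtracts $tu$ from $r_j$. Minimality gives $\langle r_i,u\rangle=\langle r_j,u\rangle$ for all $u$, that is, $r_i^{\downarrow\underline e}=r_j^{\downarrow\underline e}$.

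By Proposition 3.2, the minimal residual thus extends to a direction $h$ with $h_i=r_i$. If $b$ is stationary, (7) for this direction reads $\sum_i\langle r_i,r_i\rangle=0$. Hence $r=0$. Q.E.D.

### 4.2 Special cases

Messages in [6] are exponentials of multipliers, hence positive, as ours are. A limit of positive messages could nevertheless have zeros. For Kikuchi clusters we now exclude this, so that Sato's Proposition 4.1 holds for every convergent run.

Suppose $\mathbf U$ is closed under non-empty intersections, as a set of Kikuchi clusters is. An index $z$ that lies in some member of $\mathbf U$ then lies in a smallest one. So the vertices and edges whose labels contain $z$ form a tree $T_z$.

**Proposition 4.2**
*Let $\mathbf U$ be closed under non-empty intersections. Run Cluster BP from constant messages, normalizing each message to sum $1$ and updating each infinitely often. If the messages converge, their limit is a positive fixed point, and so its beliefs give a stationary point of $\tilde F_K$.*

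(Proof) Put $C=\max_i(\max\phi'_i/\min\phi'_i)$. For an edge $(ij)$ of $T_z$, let $n_{ij}$ count the vertices of $T_z$ on the side of $i$. We claim that changing $x_z$ alone multiplies $m_{i\triangleright j}$ by at most $C^{n_{ij}}$.

The claim holds initially. In an update (4), each summand is multiplied by at most $C\prod_k C^{n_{ki}}=C^{n_{ij}}$, where $k$ runs over the neighbors of $i$ in $T_z$ other than $j$. So the claim persists.

Changing the variables one at a time, we see that any two values of a message have ratio at most $C^{n|V|}$. The normalized messages therefore stay bounded away from zero. Their limit is positive and satisfies (4) by continuity, and Theorem 4.1 applies. Q.E.D.

For other $\mathbf U$, zeros can appear. Take binary variables and the triangle of [6] with vertices $124,234,134$ and edges $14,24,34$, these six clusters forming $\mathbf U$. Let the only potential be $\psi_{124}=2^{x_4}$. Each trip around the triangle multiplies a message by $2^{x_4}$, so in the limit all weight lies on $x_4=1$.

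A non-negative solution of (4) for which (5) can be normalized is still stationary within its face of the closure of $L$. Indeed, (6) still holds, so the beliefs extend to a consistent family $b$. A direction within the face vanishes wherever $b$ does, and (7) holds with $r=0$ when all sums are restricted to the supports of the beliefs.

Finally we prove exactness on trees. This is Proposition 4.2 of [6], where the last step is omitted. That step is the usual elimination of leaves in a junction tree.

**Proposition 4.3**
*If $\mathbf U$ is closed under non-empty intersections and $\mathcal G$ is a tree, then the beliefs of a fixed point are the exact marginals of $p$.*

(Proof) For $\gamma\in\mathbf P$, the vertices and edges whose labels include $\gamma$ form the tree $\mathcal G_\beta$, where $\beta$ is the smallest superset of $\gamma$ in $\mathbf U$. So $\psi_\gamma$ has exponent $1$ in $\prod_i\phi'_i=\prod_i\phi_i/\prod_e\phi_e$. By (5) and (6),

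$$p\ \propto\ \prod_{i\in V}\phi'_i\ \propto\ \prod_{i\in V}b_i\Big/\prod_{e\in E}b_e .$$

Fix a vertex $i$, and let $k\ne i$ be a leaf with edge $e$. Since each $T_z$ is connected, the indices in $\underline k\setminus\underline e$ occur in no other label. Summing over these variables turns $b_k/b_e$ into $1$. Deleting $k$ and $e$ leaves each $T_z$ connected or empty, so we can repeat until only $b_i$ remains. Variables occurring in no label contribute a constant factor. Hence $p^{\downarrow\underline i}\propto b_i$, and both sides sum to $1$. Q.E.D.

## 5 Related work and discussion

**The Lagrangian proofs.** Theorem 4.1 is due to Sato [6], whose derivation also contains the converse implicitly. Its closest predecessor is the theorem of Aji and McEliece [1]. Both follow the method of Yedidia et al. [12, 13], which was extended to partially ordered sets of regions in [2, 3].

Sato's derivation passes from a Lagrangian on labels to a second one on duplicated variables, with a multiplier function at each end of each edge. It then solves separate equations for vertex and edge beliefs and converts the multipliers into messages. Our proof has none of these steps. It differentiates only the original function on its original domain, and (7) serves both implications. Proposition 3.2 is likewise applied twice, first to beliefs and then to residuals. Proposition 3.1 and the count behind it are Sato's, and Proposition 3.2 makes precise his remark that consistency propagates along paths.

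**Reparameterization.** The cancellation in (7) is not new. It is a differential form of the reparameterization view of BP due to Wainwright, Jaakkola and Willsky [9], and the forward half of our proof is that idea applied to cluster graphs. Werner [11] states, for factor graphs, the invariance of the Bethe objective under reparameterization, and he defines stationarity by directional derivatives as we do.

Peltre [5] gives a linear-algebraic proof of the correspondence for GBP. It combines the orthogonality of the kernel of a map and the image of its adjoint with an interaction decomposition, and it assumes closure under intersection. Our least-squares step is the classical projection argument behind the same orthogonality. We need no decomposition, and Theorem 4.1 needs no closure assumption. On the other hand, Peltre's theorem covers cluster sets that have no cluster graph.

**Other short arguments.** Werner [11] and Tindall et al. [8] characterize BP fixed points as stationary points of a signed sum of local log-partition functions. That sum is a function of the messages, so this is a different statement from stationarity of $\tilde F_K$ on $L$. Watanabe and Fukumizu [10] work directly on the set of consistent beliefs, but for factor graphs, where each message involves one variable.

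What we have not seen elsewhere is the choice of messages by least squares, with the residual used as its own test direction. The earlier proofs are elementary too, so the gain lies in needing fewer constructions. The argument also gives information away from stationary points. At any $b\in L$, the minimal residual is a direction that represents the derivative by (7). It is therefore the gradient of $\tilde F_K$ on $L$ for the inner product $\sum_i\langle h_i,h'_i\rangle$. So the norm of the gradient equals the least error with which a trial can satisfy (5). Shin [7] has a related estimate for binary pairwise models, which turns a small Bethe gradient into an approximate fixed point.

Sato also proposes a second algorithm, Cluster CCCP. Its convergence is a separate question, which we have not treated.

## 6 Conclusion

We have proved that the beliefs of the fixed points of Cluster BP are exactly the stationary points of the generalized Kikuchi approximation, for every cluster graph and every adjustment of potentials. The proof consists of two properties of trees, the identity (7), and the choice of a shortest residual. For Kikuchi clusters it applies to every convergent run, because the messages stay bounded away from zero.
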